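\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\X{\mathbf{X}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\uu{\mathbf{u}}\def\vv{\mathbf{v}}\def\w{\mathbf{w}}\def\0{\mathbf{0}}
\def\Pcal{\mathcal{P}}\def\Fcal{\mathcal{F}}\def\eps{\varepsilon}

\title{Polynomial Kernel Discriminants in $\RR^p$\\ Need Exactly $p-1$ Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminant analysis with a polynomial kernel separates two classes through their moments. As the degree grows, its population version requires moments of all orders, and even then it can fail to approach the Bayes rule. We show that the sample version behaves very differently. With an explicit data-dependent degree, it is consistent for every distribution on $\RR^p$ with a finite moment of order $p-1$, and thus for every distribution on the line. The order is sharp: for $p\ge2$ there are perfectly separable classes, with all moments of lower order, on which every degree with no more features than observations does little better than guessing. We also characterize the deterministic degree sequences that are consistent under a given moment condition, and prove that densities with a monotone radial envelope need no moments at all. For radial tails of Weibull or lognormal type, we identify the limit at the critical degree. It is the discriminant built from all Fourier features below an explicit frequency. The results hold for the unregularized method, with no trimming or transformation of the data.
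\end{abstract}

\section{Introduction}

Kernel discriminant analysis \citep{mika,baudat} embeds data into the real line so as to maximize the Rayleigh quotient, the ratio of between-class to within-class variation. With the kernel $\tilde K_d(\x,\uu)=(1+\x^T\uu)^d$ on $\RR^p$, the embedding is a polynomial of degree at most $d$. Up to location and scale it is the least squares polynomial for the class labels, one of the oldest tools of statistics. This paper asks for which distributions, and which degrees, the resulting classifier approaches the least possible error rate.

Our starting point is the population analysis of \citet{kll}. They expressed the polynomial discriminant through the moment differences of the classes, and proposed to approximate the Gaussian kernel discriminant either by polynomials of increasing degree or by Fourier features. Their aim was to explain how the distribution and the kernel jointly determine the embedding, and so to guide the choice of kernel parameters. Their examples also show sample discriminants of low degree that resemble the population ones.

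For heavy-tailed data, the population picture is discouraging. The discriminant of degree $d$ requires moments of order $2d$. If all moments exist, polynomials may still fail to be dense in $L^2$ \citep{berg,ernst}, and two different classes may share every moment \citep{heyde}. The standard consistency theory for least squares and series estimators inherits these restrictions, because it compares the estimator with a fixed approximant from the same space \citep{dgl,newey,gkkw,cohen}. Even the distribution-free bound of \citet[Theorem 11.3]{gkkw} contains the population approximation error, which need not tend to zero. Methods for heavy tails therefore usually change the features, either to a bounded kernel \citep{steinwart} or, in recent work, to fractional powers or characteristic functions \citep{zab1,zab2}.

We show that the sample polynomial discriminant escapes these restrictions when its degree is \emph{large} enough relative to the sample size $n$. There are four main results.
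\begin{itemize}
\item A degree computed from the norms of the observations is consistent whenever $\PP(\|\X\|>t)=o(t^{1-p})$ (Theorem~\ref{thm:general}). For $p=1$ this is no condition. For $p\ge2$, the $o$ cannot be replaced by $O$, however the degree is chosen (Theorem~\ref{thm:counter}).
\item A deterministic sequence $d_n$ is consistent for all distributions with $\EE\|\X\|^s<\infty$ if and only if $\liminf d_n/n^{1/(1+s)}>0$ and $d_n=o(n^{1/p})$ (Theorem~\ref{thm:window}).
\item No moments are needed for densities with a monotone integrable radial envelope (Theorem~\ref{thm:radial}). For multivariate $t$ tails with $a$ degrees of freedom, the exact range is $n^{1/(p+a)}\ll d_n\ll n^{1/p}$ (Theorem~\ref{thm:window}).
\item For radial tails of Weibull or lognormal type, let $t_n$ be the radius at which the density falls to $1/n$. If $d_n/t_n\to\Omega\in(0,\infty)$, the sample polynomial discriminant converges to the population discriminant based on the Fourier features of frequency at most $\Omega$ (Theorem~\ref{thm:band}).
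\end{itemize}
The last result connects the two kinds of features considered by \citet{kll}. For these distributions, the large-sample limit of a polynomial discriminant is a Fourier discriminant.

The reason for the positive results is that a sample has finitely many outliers, and a polynomial can spend part of its degree on vanishing at them. This device is familiar from the analysis of conjugate gradients \citep{axelsson}, and is related to the saturation of zeros of discrete orthogonal polynomials \citep{rakhmanov}. To use it efficiently in several variables, we combine a random shift with dimension counting as in \citet{dvir} and an extreme point argument as in \citet{beck}. The negative results rest on a sampling inequality, proved with fast decreasing polynomials \citep{ingham,ivanov} and a local form of the small-ball method \citep{km}. Band-limited functions are classical scaling limits of polynomials, going back to Bernstein; see \citet{ganzburg} and, for convex bodies, \citet{huang}. Their closures in weighted $L^2$ spaces are studied in \citet{dym}. To our knowledge, the statistical thresholds and the limit theorem above are new.

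The paper proceeds as follows. Section~\ref{sec:prelim} defines the discriminants and collects standard inequalities. Section~\ref{sec:main} derives the theorems. Section~\ref{sec:ex} compares population and sample discriminants in three scenarios, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

This section relates the Rayleigh quotient to least squares, defines consistency, and lists the known results that we use. Throughout, $B_R$ is the closed Euclidean ball of radius $R$ about the origin, and $c,C$ are positive constants that may change from line to line.

\subsection{Polynomial Discriminant}

Code the two classes as $Y=1$ and $Y=-1$, with proportions $\pi_1,\pi_2>0$, and let $\PP=\pi_1\PP_1+\pi_2\PP_2$ be the distribution of $\X\in\RR^p$. For $f\in L^2(\PP)$ define
\[
\lambda(f)=\frac{(\EE_1f-\EE_2f)^2}{\pi_1\mathrm{Var}_1f+\pi_2\mathrm{Var}_2f}\in[0,\infty],
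\qquad L(f)=\EE(Y-f(\X))^2,
\]
with $0/0=0$. Computing the squared correlation of $Y$ and $f(\X)$ gives the classical identity
\begin{equation}\label{eq:ls}
\min_{a,b\in\RR}L(a+bf)=\frac{4\pi_1\pi_2}{1+\pi_1\pi_2\lambda(f)}.
\end{equation}
Thus, over a linear space containing the constants, least squares maximizes the Rayleigh quotient and fixes the location and scale of the discriminant.

Let $(\X_i,Y_i)$, $i\le n$, be a random sample. Write $\PP_n$ and $L_n$ for the empirical versions of $\PP$ and $L$, and put $\|f\|_n^2=n^{-1}\sum_if(\X_i)^2$. For $d\ge1$, let $\Pcal_d$ be the space of polynomials of degree at most $d$. It is the function space of $\tilde K_d$ and has dimension $D_d=\binom{p+d}{p}$. The \emph{sample polynomial discriminant} $\hat f_d$ is any minimizer of $L_n$ over $\Pcal_d$, and it classifies by its sign. By \eqref{eq:ls} for the empirical distribution, it attains the largest sample Rayleigh quotient, which we denote by $\hat\lambda_d$. Being a projection of the labels, it satisfies $\|\hat f_d\|_n\le1$.

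\subsection{Gaussian and Band-Limited Discriminants}

Let $m(\x)=\EE(Y\mid\X=\x)$. Its sign is the Bayes rule, and $L(f)=L(m)+\int(f-m)^2d\PP$. The function space of a Gaussian kernel is dense in $L^2(\PP)$ for every $\PP$ \citep[Section 4.6]{steinwart}. Hence the supremum of its population Rayleigh quotient is $\lambda^*=\lambda(m)$, and $m$ plays the role of the population Gaussian discriminant.

We call a sequence of degrees $d_n$, possibly data-dependent, \emph{consistent} if
\begin{equation}\label{eq:cons}
\int\min\{1,|\hat f_{d_n}-m|\}\,d\PP\to0\quad\text{in probability},
\end{equation}
whichever minimizer is selected. The excess of the error rate over the Bayes error is the integral of $|m|$ over the set where the two signs differ, so it is at most the left side of \eqref{eq:cons}. In all our negative results the excess error itself fails to tend to zero.

For $\Omega>0$, let $\Fcal_\Omega$ be the closed span in $L^2(\PP)$ of the Fourier features $\cos(\w^T\x+b)$ with $\|\w\|\le\Omega$. The \emph{band-limited discriminant} $m_\Omega$ is the projection of $m$ onto $\Fcal_\Omega$. It maximizes $\lambda$ over that space. By the uniqueness theorem for Fourier transforms, $m_\Omega\to m$ in $L^2(\PP)$ as $\Omega\to\infty$. Since the features depend continuously on $\w$, we also have $m_{\Omega'}\to m_\Omega$ as $\Omega'\uparrow\Omega$.

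\subsection{Standard Inequalities}

Suppose that a polynomial $F$ has degree at most $N$ and $|F|\le M$ on $B_R$. The Bernstein and Chebyshev inequalities \citep{borwein}, applied on line segments, give for real $\x,\y$ with $\|\x\|<R$
\begin{equation}\label{eq:bern}
\|\nabla F(\x)\|\le\frac{NM}{R-\|\x\|},\quad
|F(\x+i\y)|\le M\exp\Big(\frac{N\|\y\|}{R-\|\x\|}\Big),\quad
\sup_{B_{2R}}|F|\le4^NM.
\end{equation}
The Remez inequality of \citet{bg} states that $\sup_B|F|\le(4k|B|/|E|)^N\sup_E|F|$ for a ball $B\subset\RR^k$ and a measurable $E\subset B$, where $|E|$ denotes volume. Consequently,
\begin{equation}\label{eq:remez}
|F|\ge(8k)^{-N}\sup\nolimits_B|F|\quad\text{on at least half of }B.
\end{equation}

We also use two facts from Vapnik--Chervonenkis (VC) theory \citep{dgl,vdv}. First, if $\bar q$ denotes $q$ clipped to $[-2,2]$, the entropy bound for VC-subgraph classes gives, for every distribution,
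\begin{equation}\label{eq:vc}
\EE\sup_{q\in\Pcal_d}|L_n(\bar q)-L(\bar q)|\le C\sqrt{D_d/n}.
\end{equation}
Second, consider a class of sets of VC dimension at most $v$ and a random sample of size $N\ge Cv$. With probability at least $1-Ce^{-cN}$, every set of the class with probability at least $1/2$ contains at least $N/4$ sample points. The constants here are absolute. The sets $\{|g|\ge t\}$, with $g$ a polynomial of degree at most $j\ge1$ on $\RR^k$, form a class of VC dimension at most $C_kj^k$.

\section{Sample Discriminants of Growing Degree}\label{sec:main}

Section~\ref{sec:suff} finds degrees that are consistent, and Section~\ref{sec:nec} shows that these ranges are sharp. Section~\ref{sec:band} combines the two arguments to identify the limit at the critical degree. Each statement follows its proof.

\subsection{Degrees That Suffice}\label{sec:suff}

\subsubsection{Polynomial Cutoffs}

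Call a polynomial $h$ a \emph{cutoff at radius $R$} if
\[
h(\0)=1,\qquad |h|\le1\ \text{on }B_R,\qquad h(\X_i)=0\ \text{whenever }\|\X_i\|>R.
\]
Let $\kappa_n(R)$ be the least degree of a cutoff. Suppose that radii $R_n$, possibly random, satisfy
\begin{equation}\label{eq:cut}
R_n\to\infty\quad\text{and}\quad\kappa_n(R_n)/R_n\to0\quad\text{in probability},
\end{equation}
and that $d_n\ge\Omega'R_n$ with probability tending to one. Fix $\Omega<\Omega''<\Omega'$ and a finite linear combination $g$ of Fourier features with $\|\w\|\le\Omega$.

On $B_R$ each feature has the form $\cos(\|\w\|Rt+b)$, where $t\in[-1,1]$ is linear in $\x$. As a function of $t$, it is bounded by $e^{\Omega R\sinh\tau}$ on the ellipse with foci $\pm1$ and semi-axes $\cosh\tau,\sinh\tau$. Its Chebyshev expansion truncated at degree $N$ therefore has error at most $2e^{\Omega R\sinh\tau-N\tau}/(e^\tau-1)$. Take $N=\lfloor\Omega''R_n\rfloor$ and fix $\tau>0$ with $\Omega\sinh\tau<\Omega''\tau$. We obtain $g_n\in\Pcal_N$ with $\sup_{B_{R_n}}|g_n-g|\to0$ in probability.

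Let $h_n$ be a cutoff of least degree at radius $R_n$, and put $q_n=g_nh_n$. With probability tending to one, $q_n\in\Pcal_{d_n}$ and $|q_n(\X_i)|\le\sup|g|+1$ for \emph{every} $i$. By \eqref{eq:bern}, $|h_n-1|\le2T\kappa_n(R_n)/R_n$ on $B_T$ when $T\le R_n/2$. Hence, for each fixed $T$,
\[
L_n(\hat f_{d_n})\le L_n(g)+C_g\,\PP_n(\|\X\|>T)+o_P(1).
\]
Applying the law of large numbers, letting $T\to\infty$, and optimizing over $g$, we get
\begin{equation}\label{eq:upper}
L_n(\hat f_{d_n})\le L(m_\Omega)+o_P(1).
\end{equation}
The population loss of $q_n$, which may be infinite, plays no part in this argument.

Now suppose that $d_n/R_n\to\infty$ and $d_n/n^{1/p}\to0$ in probability. Then \eqref{eq:upper} holds for every $\Omega$, and so with $m$ in place of $m_\Omega$. There is a deterministic $d_n'=o(n^{1/p})$ such that $d_n\le d_n'$ with probability tending to one. Let $\bar f$ be the clipped version of $\hat f_{d_n}$. Clipping does not increase $L_n$, so \eqref{eq:vc} for $d_n'$ yields
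\[
L(m)\le L(\bar f)\le L_n(\hat f_{d_n})+o_P(1)\le L(m)+o_P(1).
\]
Thus $\int(\bar f-m)^2d\PP\to0$ in probability. This gives \eqref{eq:cons}, because $\min\{1,|\hat f_{d_n}-m|\}\le|\bar f-m|$. Also $L_n(\hat f_{d_n})\to L(m)$, which by \eqref{eq:ls} means $\hat\lambda_{d_n}\to\lambda^*$. We record these conclusions.

\begin{lemma}\label{lem:cut}
Assume \eqref{eq:cut}.
\begin{itemize}
\item[(i)] If $d_n\ge\Omega'R_n$ with probability tending to one, then \eqref{eq:upper} holds for all $\Omega<\Omega'$.
\item[(ii)] If $d_n/R_n\to\infty$ and $d_n/n^{1/p}\to0$ in probability, then $d_n$ is consistent and $\hat\lambda_{d_n}\to\lambda^*$ in probability.
\end{itemize}
\end{lemma}

\subsubsection{General Distributions}

For any sample, the polynomial
\[
h(\x)=\prod_{i:\,\|\X_i\|>R}\Big(1-\frac{(\x^T\X_i)^2}{\|\X_i\|^4}\Big)
\]
is a cutoff at radius $R$, since each factor lies in $[0,1]$ on $B_R$. To balance its degree against the radius, define
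\[
H_n=\min\big\{r\in\{1,2,\dots\}:\ \#\{i:\|\X_i\|>r\}\le r\big\}.
\]
Then $\kappa_n(R)\le2H_n$ for $R\ge H_n$. If $d_n/H_n\to\infty$ in probability, the radii $R_n=(H_nd_n)^{1/2}$ satisfy \eqref{eq:cut} and $d_n/R_n\to\infty$.

Suppose further that $\PP(\|\X\|>t)=o(t^{-s})$ for some $s\ge0$, as is the case when $\EE\|\X\|^s<\infty$. For $r=\lceil\eps n^{1/(1+s)}\rceil$, the expected number of observations outside $B_r$ is $o(nr^{-s})=o(r)$. Markov's inequality gives
\begin{equation}\label{eq:H}
H_n=o_P(n^{1/(1+s)}).
\end{equation}
Lemma~\ref{lem:cut} and the case $s=p-1$ of \eqref{eq:H} prove our first theorem.

\begin{theorem}\label{thm:general}
Let $(\X,Y)$ have any distribution on $\RR^p\times\{-1,1\}$.
\begin{itemize}
\item[(i)] If $d_n/H_n\to\infty$ and $d_n/n^{1/p}\to0$ in probability, then $d_n$ is consistent and $\hat\lambda_{d_n}\to\lambda^*$ in probability.
\item[(ii)] If $t^{p-1}\PP(\|\X\|>t)\to0$, these conclusions hold for
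\[
\hat d_n=\big\lceil(H_n\,n^{1/p})^{1/2}\big\rceil.
\]
In particular, $\hat d_n$ is consistent whenever $\EE\|\X\|^{p-1}<\infty$, and for every distribution when $p=1$.
\end{itemize}
\end{theorem}

\subsubsection{Densities with a Radial Envelope}

The product above uses degree $2k$ to remove $k$ outliers. When the outliers are spread out, a degree of order $k^{1/p}$ is enough. Assume that
\begin{equation}\label{eq:env}
\text{outside some ball, $\PP$ has a density bounded by $\rho(\|\x\|)$},
\end{equation}
where $\rho$ is nonincreasing and $Q(t)=\int_{\|\x\|>t}\rho(\|\x\|)\,d\x$ is finite for all $t\ge0$. We will show that, for deterministic $R_n\to\infty$ and any $\theta>1$,
\begin{equation}\label{eq:cheap}
nQ(R_n)=o(R_n^p)\quad\Longrightarrow\quad\kappa_n(\theta R_n)=o_P(R_n).
\end{equation}

Write $R=R_n$ and $\eps=(\theta-1)/2$. Choose integers $N\to\infty$ with $N=o(R)$ and $nQ(R)=o(N^p)$. Let $\xi_1,\dots,\xi_N$ be the zeros of the Chebyshev polynomial $T_N$. The Hermite--Fej\'er polynomials
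\[
(1-t\xi_j)\Big(\frac{T_N(t)}{N(t-\xi_j)}\Big)^2,\qquad j=1,\dots,N,
\]
are nonnegative on $[-1,1]$ and sum to one. The $j$th equals one at $\xi_j$ and zero at the other nodes. Take their tensor products and rescale to the cube $[-2\theta R,2\theta R]^p$. This gives polynomials $\phi_\uu$ of degree at most $2pN$, indexed by a grid. Let $G$ be the set of grid points in $B_{\eps R}$. For large $n$ we have $\#G\ge cN^p$, with $c$ depending on $p$ and $\theta$.

Call a finite set \emph{removable} if some $h\in\Pcal_{2pN}$ vanishes on it and satisfies $h(\0)=1$ and $|h|\le1$ on $B_{\theta R}$. Subsets of removable sets are removable. For every finite $S\subset\RR^p$,
\begin{equation}\label{eq:shift}
\#\{\uu\in G:\ S-\uu\text{ is not removable}\}\le\#S.
\end{equation}
To see this, take a vertex $(a_\uu)$ of the nonempty polytope
\[
\Big\{a\in[-1,1]^G:\ \sum_{\uu\in G}a_\uu\phi_\uu=0\text{ on }S\Big\}.
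\]
At most $\#S$ of its coordinates lie in $(-1,1)$, since otherwise these coordinates could be perturbed in two opposite directions within the polytope. The polynomial $g=\sum a_\uu\phi_\uu$ is bounded by one on the cube, and $g(\uu)=a_\uu$. Whenever $|a_\uu|=1$, the polynomial $a_\uu g(\x+\uu)$ shows that $S-\uu$ is removable. This proves \eqref{eq:shift}.

It remains to pass from most shifts to the zero shift. Define
\[
\sigma(\x)=\rho(\|\x\|-\eps R)\,1\{\|\x\|>(1+\eps)R\}.
\]
In polar coordinates, $\int\sigma\le(1+\eps)^{p-1}Q(R)$, which is less than one for large $n$. Form a random set $S^*$ from $n$ independent trials, each producing a point with subprobability density $\sigma$, and otherwise nothing. For $\uu\in G$ and $\|\x\|>\theta R$, monotonicity gives $\sigma(\x+\uu)\ge\rho(\|\x\|)$. So independent thinning of $S^*-\uu$ produces a set with the same distribution as $S_n=\{\X_i:\|\X_i\|>\theta R\}$. Therefore
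\[
\Pr(S_n\text{ is not removable})\le\Pr(S^*-\uu\text{ is not removable})\quad\text{for every }\uu\in G.
\]
Averaging over $\uu$ and using \eqref{eq:shift}, we bound the left side by $\EE\#S^*/\#G\le CnQ(R)/N^p\to0$. This proves \eqref{eq:cheap}.

Let $r_n$ be the least positive integer $r$ with $nQ(r)\le r^p$. Since $Q(t)\to0$, we have $r_n=o(n^{1/p})$. If $d_n/r_n\to\infty$, then \eqref{eq:cheap} applies to $R_n=(r_nd_n)^{1/2}$ and $\theta=2$. Lemma~\ref{lem:cut} now gives the following.

\begin{theorem}\label{thm:radial}
Assume \eqref{eq:env}, with no moment condition. Then $r_n=o(n^{1/p})$. Every deterministic sequence with $d_n/r_n\to\infty$ and $d_n=o(n^{1/p})$ is consistent and has $\hat\lambda_{d_n}\to\lambda^*$ in probability.
\end{theorem}

\subsection{Degrees That Fail}\label{sec:nec}

\subsubsection{A Sampling Inequality}

If the observations are dense enough out to a radius comparable with the degree, they prevent a polynomial from varying rapidly near the origin. We now make this precise, allowing for the holes that a random sample leaves.

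Let $V$ be an affine subspace of $\RR^p$, identified isometrically with $\RR^k$. In this subsection, balls, volumes and gradients refer to $V$. Assume that, for some $c_0>0$ and $0<\alpha<1$,
\begin{equation}\label{eq:heavy}
\PP\ge\rho(\|\x\|)\,d\x\ \text{ on }V,\qquad\rho\text{ is nonincreasing},\qquad\rho(t)\ge c_0e^{-t^\alpha}.
\end{equation}
Fix $A\ge1$, $T\ge1$ and $0<\eps\le1$. Let $R=R_n\to\infty$ be deterministic with $n\rho(R)\ge M_0A^k$, where $M_0=M_0(k,\eps)$ is chosen in Step 4. We take $n$ large throughout.

\medskip\noindent{\bf Step 1: A decaying multiplier.}
For odd $j$, the function $S_j(t)=\sin(j\arcsin t)/(jt)$ is an even polynomial of degree $j-1$. It has $S_j(0)=1$ and $|S_j(t)|\le\min\{1,1/(j|t|)\}$ on $[-1,1]$. Fix $\beta\in(\alpha,1)$. For $l\ge1$, let $j_l$ be the least odd integer not smaller than $\delta Rl^{-1/\beta}$, and put
\[
\chi(\x)=\prod_{l\ge1}S_{j_l}(\|\x\|/R),\qquad
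\psi(\x)=\chi(\x)\Big(1-\frac{\|\x\|^2}{R^2}\Big)^N,\qquad N=\lfloor\eps AR/4\rfloor.
\]
Only finitely many factors of $\chi$ differ from one, and $\deg\chi\le2\delta R\sum_ll^{-1/\beta}$. Choose $\delta>0$, independent of $n$, so that this is at most $R\min\{\eps/2,1/(8T)\}$. Then $\deg\psi\le\eps AR$. By \eqref{eq:bern} we have $\chi\ge3/4$ on $B_T$, and hence $\psi\ge1/2$ there. Each factor with $l\le(\delta\|\x\|/e)^\beta$ has modulus at most $1/e$, so
\begin{equation}\label{eq:decay}
|\psi(\x)|\le\min\big\{1,\exp\big(1-(\delta\|\x\|/e)^\beta\big)\big\}\quad\text{on }B_R.
\end{equation}

\medskip\noindent{\bf Step 2: The maximum is away from the boundary.}
Let $q$ have degree at most $AR$, and put $F=q\psi$ on $V$. Let $M=\max_{B_R}|F|=|F(\x^*)|$, and assume $M>0$. Both $F$ and $q\chi$ have degree at most $2AR$. On $B_{R/2}$ we have $|q\chi|\le(4/3)^NM$, so \eqref{eq:bern} gives $|q\chi|\le4^{2AR}(4/3)^NM$ on $B_R$. Evaluating at $\x^*$ and using $N\ge\eps AR/5$, we find
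\[
1-\|\x^*\|^2/R^2\ge\tfrac34\,4^{-10/\eps}.
\]
Thus $\|\x^*\|\le(1-2\tau)R$ for some $\tau=\tau(\eps)>0$. With $\Gamma=2A/\tau$, \eqref{eq:bern} also gives
\begin{equation}\label{eq:type}
|F(\x+i\y)|\le Me^{\Gamma\|\y\|}\quad\text{for }\|\x\|\le(1-\tau)R.
\end{equation}

\medskip\noindent{\bf Step 3: Reduction to a low degree.}
For $\z\in\mathbb Z^k$, let $U_\z$ be the ball about $\z$ of radius $\ell_\z=\lceil\sqrt k+\log(1+\|\z\|)\rceil$. Take $\z$ nearest to $\x^*$, so that $\x^*\in U_\z\subset B_R$, and write $\ell=\ell_\z$. Set $b=32ek$ and $J=\lceil b\Gamma\rceil$. Let $g$ be the Taylor polynomial of $F$ at $\z$ of degree $J\ell$.

Since $\ell=O(\log R)$, \eqref{eq:type} bounds $|F(\z+t\vv)|$ by $Me^{J\ell}$ for real unit vectors $\vv$ and complex $|t|\le b\ell$. Cauchy's estimates yield
\[
\sup_{U_\z}|F-g|\le Me^{J\ell}\sum_{j>J\ell}b^{-j}\le M(32k)^{-J\ell}\le\tfrac14M(8k)^{-J\ell}.
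\]
In particular $\sup_{U_\z}|g|\ge M/2$. By \eqref{eq:remez}, the set $E=\{\x\in U_\z:|g(\x)|\ge\frac12M(8k)^{-J\ell}\}$ fills at least half of $U_\z$, and
\begin{equation}\label{eq:large}
|F|\ge\tfrac14M(8k)^{-J\ell}\quad\text{on }E.
\end{equation}

\medskip\noindent{\bf Step 4: All such sets contain many observations.}
Consider any lattice point $\z$ with $U_\z\subset B_R$. Put $\rho_\z=\rho(\|\z\|+\ell_\z)$ and $\nu_\z=n\rho_\z|U_\z|\ge M_0A^k|U_\z|$. By \eqref{eq:heavy}, the sample can be thinned to a binomial number, with mean $\nu_\z$, of independent uniform points in $U_\z$. The sets $\{|g|\ge t\}$ with $\deg g\le J\ell_\z$ have VC dimension at most $C(k,\eps)A^k|U_\z|$. Take $M_0$ large in terms of $k$ and $\eps$. By the Chernoff and VC inequalities, with probability at least $1-Ce^{-c\nu_\z}$, every such set that fills half of $U_\z$ contains at least $\nu_\z/8$ observations in $U_\z$.

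Since $|U_\z|\ge c_k\log(1+\|\z\|)$, a further increase of $M_0$ ensures $e^{-c\nu_\z}\le(1+\|\z\|)^{-k-1}$. For fixed $\z$ we have $\nu_\z\to\infty$. By dominated convergence, the sum of the failure probabilities over $\z$ tends to zero.

On the remaining event, which does not depend on $q$, \eqref{eq:large} implies
\[
\|q\|_n^2\,\sup_{U_\z}\psi^2\ \ge\ \frac{\rho_\z|U_\z|}{8}\cdot\frac{M^2}{16}(8k)^{-2J\ell_\z}.
\]
The quantity $(8k)^{J\ell_\z}\rho_\z^{-1/2}\sup_{U_\z}|\psi|$ is bounded uniformly in $\z$ and $n$. This follows from \eqref{eq:heavy} and \eqref{eq:decay}, because $\beta>\alpha$ and $\ell_\z$ grows logarithmically. Hence $M\le C\|q\|_n$. Finally, on $B_T$ we have $q=F/\psi$ with $\psi\ge1/2$, and \eqref{eq:bern} gives $\|\nabla F\|\le4AM$ and $\|\nabla\psi\|\le2A$. We have proved the following.

\begin{lemma}\label{lem:sample}
Assume \eqref{eq:heavy}, and fix $A\ge1$, $T\ge1$, $0<\eps\le1$. Let $R_n\to\infty$ with $n\rho(R_n)\ge M_0(k,\eps)A^k$ for large $n$. There are deterministic polynomials $\psi_n$ of degree at most $\eps AR_n$, with $\psi_n(\0)=1$ and $|\psi_n|\le1$ on $B_{R_n}$, such that with probability tending to one every polynomial $q$ of degree at most $AR_n$ satisfies
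\begin{equation}\label{eq:sample}
\sup_{B_{R_n}}|q\psi_n|\le C_T\|q\|_n,\qquad
\sup_{B_T}\big(|q|+\|\nabla q\|\big)\le C_T\|q\|_n.
\end{equation}
The constant $C_T$ depends only on $k,A,T,\eps,c_0,\alpha$. The same holds if $n$ runs through a subsequence.
\end{lemma}

\subsubsection{Deterministic Degrees}

There are two ways in which a degree sequence can fail.

\medskip\noindent{\bf Degree too small.}
Suppose that Lemma~\ref{lem:sample} applies along a subsequence with $\eps=T=1$ and $d_n\le AR_n$, and that $\PP$ has no atoms. Let $Y=-1$ on a small ball $E\subset V$ about the origin of $V$, and $Y=1$ elsewhere. The Bayes error is zero. Since $\hat f_{d_n}-1$ is a least squares fit to $Y-1$, we have $\|\hat f_{d_n}-1\|_n\le2\PP_n(E)^{1/2}$. Choose $E$ so small that $2C_1\PP(E)^{1/2}<1$. By \eqref{eq:sample}, with probability tending to one along the subsequence, $\hat f_{d_n}>0$ on $E$. The error rate is then at least $\PP(E)>0$.

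We apply this twice. First, let $\liminf d_n/n^{1/(1+s)}=0$. Choose a subsequence $n_j$ and radii $R_j\ge d_{n_j}$ with $R_j\to\infty$ and $\sum_jjR_j^{1+s}/n_j<\infty$. Let $\PP$ be supported on the first coordinate axis, with density
\[
\rho(|t|)\ \propto\ e^{-\sqrt{|t|}}+\sum_j\frac{j}{n_j}1\{|t|\le R_j\}.
\]
It has a finite moment of order $s$, and $n_j\rho(R_j)\to\infty$. The argument applies with $k=A=1$.

Second, let $\PP$ have a density on $\RR^p$ bounded below by $\rho(\|\x\|)=c(1+\|\x\|)^{-p-a}$. Suppose $d_n\le Cn^{1/(p+a)}$ along a subsequence. Put $R_n=\theta n^{1/(p+a)}$ and $A=C/\theta$. Then $n\rho(R_n)\to c\theta^{-p-a}$, which exceeds $M_0A^p$ when $\theta$ is small. The argument applies with $k=p$.

\medskip\noindent{\bf Degree too large.}
Let $\PP$ be any distribution with a density, and suppose $d_n\ne o(n^{1/p})$. Then $D_{d_n}/(n+1)\ge2\delta$ along a subsequence, for some $\delta>0$. Let $Y$ be independent of $\X$, with mean $\mu\in(0,1/2]$. The excess error is at least $\mu\PP(\hat f_{d_n}<0)$.

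If $D_{d_n}>n$, some nonzero $v\in\Pcal_{d_n}$ vanishes on the sample, and $\hat f_{d_n}+tv$ is a minimizer for every real $t$. As $v\ne0$ almost everywhere, one of these minimizers is negative on a set of probability at least $1/3$.

If $D_{d_n}\le n$, the design matrix has full column rank almost surely. At an independent point $\X$ we have $\hat f_{d_n}(\X)=\sum_iw_iY_i$, where the weights depend only on the inputs and sum to one. Put $W=\sum_iw_i^2$. By the Sherman--Morrison formula, $W/(1+W)$ is the leverage of $\X$ in the design of all $n+1$ points. The leverages are exchangeable and sum to $D_{d_n}$, so $\Pr(W\ge\delta)\ge\delta$. Given the inputs, $Z=\sum_iw_i(Y_i-\mu)$ has mean zero, variance at least $3W/4$, and fourth moment at most $CW^2$. Hence its negative part has mean at least $c\sqrt W$, and the Paley--Zygmund inequality gives $Z<-c\sqrt W$ with conditional probability at least $c$, for an absolute $c$. With $\mu=\min\{1/2,c\sqrt\delta\}$, the expected excess error is at least $c\mu\delta$.

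\medskip
Together with Theorems~\ref{thm:general} and~\ref{thm:radial} and the bound \eqref{eq:H}, these arguments give two exact ranges.

\begin{theorem}\label{thm:window}
Let $d_n$ be a deterministic sequence of degrees.
\begin{itemize}
\item[(i)] Let $s\ge0$. The sequence is consistent for every distribution with $\EE\|\X\|^s<\infty$ if and only if
\[
\liminf_{n\to\infty}d_n/n^{1/(1+s)}>0\quad\text{and}\quad d_n/n^{1/p}\to0.
\]
Such a sequence exists if and only if $s>p-1$.
\item[(ii)] Let $\PP$ have a density between two positive multiples of $(1+\|\x\|)^{-p-a}$, where $a>0$. The sequence is consistent for every conditional distribution of $Y$ given $\X$ if and only if
\[
d_n/n^{1/(p+a)}\to\infty\quad\text{and}\quad d_n/n^{1/p}\to0.
\]
\end{itemize}
\end{theorem}

\subsubsection{Data-Dependent Degrees}

For $p\ge2$, we now construct one distribution on which all degrees fail at once. We also allow any threshold, since in practice the threshold is often tuned separately.

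Fix an integer $J\ge2$. For $j=1,\dots,J$, let $v_j=j/J^2$ and let $V_j$ be the line $\{(t,v_j,0,\dots,0):t\in\RR\}$. With probability $1-\zeta$, draw $\X$ from a uniformly chosen line, with $t$ having density
\[
\varphi(t)=\frac{p-1}{2b}\Big(1+\frac{|t|}{b}\Big)^{-p}.
\]
With probability $\zeta\in(0,1/J]$, draw $\X$ uniformly from $[0,1]^p$. On $V_j$, set $Y=1$ if the fractional part of $t/\tau$ is less than $(1+v_j)/2$, and $Y=-1$ otherwise. Off the lines, set $Y=1$. The Bayes error is zero, and $\PP(\|\X\|>t)=O(t^{1-p})$. We choose $b$, $\zeta$ and $\tau$ in this order.

On each line, \eqref{eq:heavy} holds with $\rho=\varphi/(2J)$. For $R_n=n^{1/p}$ we have $n\rho(R_n)\to(p-1)b^{p-1}/(4J)$. Fix $b$ so that this limit exceeds $pM_0(1,1)$. Let $I_T$ be the union of the $J$ segments $|t|\le T$. Apply Lemma~\ref{lem:sample} on each line with $A=p$. With probability tending to one, every $q$ of degree at most $pn^{1/p}$ satisfies
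\begin{equation}\label{eq:lines}
|q|+|\partial_1q|\le C_T\|q\|_n\quad\text{on }I_T,
\end{equation}
where $C_T$ does not depend on $\zeta$ or $\tau$.

Let $1\le d\le pn^{1/p}$ and $u(\x)=\hat f_d(\x)-x_2$. The normal equations give
\begin{equation}\label{eq:normal}
\|u\|_n^2=\frac1n\sum_i(Y_i-X_{i2})\,u(\X_i).
\end{equation}
The terms with $\X_i\notin I_T$ contribute at most $2\PP_n(I_T^c)^{1/2}\|u\|_n$. For the others, let $\mathcal G_T$ be the class of functions on $I_T$ that are bounded by one and $1$-Lipschitz on each segment. This class is compact in the uniform norm, so the law of large numbers holds uniformly over it. On each line, $Y-X_2$ is a bounded function of $t$ with period $\tau$ and mean zero over a period. Therefore, uniformly in $\zeta$,
\[
\omega_T(\tau)=\sup_{g\in\mathcal G_T}\big|\EE[(Y-X_2)g(\X)1\{\X\in I_T\}]\big|\to0\quad\text{as }\tau\to0.
\]
From \eqref{eq:lines} and \eqref{eq:normal} we conclude, uniformly over these degrees and all minimizers, that
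\begin{equation}\label{eq:usmall}
\|u\|_n\le2\PP(I_T^c)^{1/2}+C_T\,\omega_T(\tau)+o_P(1).
\end{equation}

Choose $T_0\ge1$ with $\int_{|t|>T_0}\varphi\le1/J$. Next take $T$ large and $\zeta$ small, and then $\tau$ small, so that the deterministic part of \eqref{eq:usmall} is less than $1/(3J^2C_{T_0})$. Since $0<v_j\le1/J$, we may also take $\tau$ so small that each class has $\varphi$-measure at least $\frac12(1-1/J)^3$ on each segment of $I_{T_0}$.

By \eqref{eq:lines} for $T_0$, with probability tending to one, $|\hat f_d-v_j|\le1/(3J^2)$ on the $j$th segment of $I_{T_0}$, for every $j$. These $J$ ranges are disjoint. So any rule that compares $\hat f_d$ or $-\hat f_d$ with a threshold is constant on at least $J-1$ segments. Its error rate is at least
\[
(1-\zeta)\,\frac{J-1}{J}\cdot\frac12\Big(1-\frac1J\Big)^3\ge\frac12\Big(1-\frac1J\Big)^5.
\]

Finally, if $d>pn^{1/p}$, then $D_d>d^p/p!>n$ and the minimizer is not unique. Adding a large multiple of a nonzero polynomial that vanishes on the sample, with a suitable sign, gives a minimizer that is negative on a third of the cube. Its error rate is at least $\zeta/3$. Taking $J$ large, we obtain the converse to Theorem~\ref{thm:general}(ii).

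\begin{theorem}\label{thm:counter}
Let $p\ge2$ and $\eta>0$. There is a distribution with Bayes error zero and $\PP(\|\X\|>t)=O(t^{1-p})$, hence with finite moments of all orders below $p-1$, for which the following hold.
\begin{itemize}
\item[(i)] With probability tending to one, every threshold rule based on any $\hat f_d$ with $d\le pn^{1/p}$ has error rate at least $1/2-\eta$. This range contains all degrees with $D_d\le n$.
\item[(ii)] No sequence of degrees is consistent, even if it is chosen with knowledge of both the data and the distribution.
\end{itemize}
\end{theorem}

Part (i) persists under a vanishing ridge penalty. The function $x_2$ has squared norm $1/d$ in the Hilbert space of $\tilde K_d$. If $\gamma_n$ times the squared norm is added to $L_n$, then \eqref{eq:normal} becomes an upper bound for $\|u\|_n^2$ with the extra term $\gamma_n/(4d)$. When $\gamma_n\to0$, \eqref{eq:usmall} is unchanged.

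\subsection{The Limit at the Critical Degree}\label{sec:band}

We now assume that $\PP$ has a density between two positive multiples of $\rho(\|\x\|)$, where $\rho$ is continuous and strictly decreasing, and
\begin{equation}\label{eq:rapid}
\rho(t)\ge c_0e^{-t^\alpha}\ \text{ for some }\alpha\in(0,1),\qquad
\lim_{t\to\infty}\frac{\rho(\theta t)}{\rho(t)}=0\ \text{ for all }\theta>1.
\end{equation}
Examples are $\rho(t)=\exp(-t^\alpha)$ and $\rho(t)=\exp(-\log^2(1+t))$. Define $t_n$ by $\rho(t_n)=1/n$, and suppose that $d_n/t_n\to\Omega\in(0,\infty)$. Under \eqref{eq:rapid}, the cutoff applies just outside the radius $t_n$ and the sampling inequality just inside it.

\medskip\noindent{\bf Upper bound on the loss.}
For large $t$ we have $\rho(2t)\le2^{-p-1}\rho(t)$, and summing over dyadic shells gives $Q(t)\le Ct^p\rho(t)$. Thus $nQ(\theta t_n)=o(t_n^p)$ for every $\theta>1$. By \eqref{eq:cheap}, the radii $\theta^2t_n$ satisfy \eqref{eq:cut}. Apply Lemma~\ref{lem:cut}(i) with band limits below $\Omega/\theta^2$ and let $\theta\downarrow1$. This gives
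\begin{equation}\label{eq:upper2}
L_n(\hat f_{d_n})\le L(m_\Omega)+o_P(1).
\end{equation}

\medskip\noindent{\bf Compactness.}
For $\eps=1/2,1/3,\dots$, put $R_n=(1-\eps)t_n$. Then $n\rho(R_n)\to\infty$, and Lemma~\ref{lem:sample} applies on $V=\RR^p$ with $A=\max\{1,3\Omega\}$ and $T=1$. Call its multipliers $\psi_{n,\eps}$. By the Borel--Cantelli lemma, any subsequence has a further subsequence along which, almost surely, the following hold: the error term in \eqref{eq:upper2} tends to zero, \eqref{eq:sample} holds eventually for each $\eps$, and the empirical distribution of $(\X,Y)$ converges weakly. Fix such an outcome.

Since $\|\hat f_{d_n}\|_n\le1$, the polynomials $\hat f_{d_n}\psi_{n,\eps}$ are bounded on $B_{R_n}$ by a constant $C_\eps$. By \eqref{eq:bern}, Montel's theorem and a diagonal argument, every further subsequence contains one along which $\hat f_{d_n}\psi_{n,\eps}\to F_\eps$ and $\psi_{n,\eps}\to\psi_\eps$ locally uniformly on $\CC^p$, for all $\eps$. The limits satisfy
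\[
|F_\eps(\x+i\y)|\le C_\eps e^{\Omega_\eps\|\y\|},\qquad
|\psi_\eps(\x+i\y)|\le e^{\eps A\|\y\|},\qquad\psi_\eps(\0)=1,
\]
where $\Omega_\eps=\Omega/(1-\eps)+\eps A$. By the theorems of Montel and Liouville, $\psi_\eps\to1$ locally uniformly as $\eps\to0$. On any complex ball we may therefore divide by $\psi_{n,\eps}$ for a small $\eps$. It follows that $\hat f_{d_n}$ converges locally uniformly to an entire function $f$, with $f\psi_\eps=F_\eps$. The loss is nonnegative, so weak convergence and \eqref{eq:upper2} give
\begin{equation}\label{eq:fatou}
L(f)\le\liminf L_n(\hat f_{d_n})\le\limsup L_n(\hat f_{d_n})\le L(m_\Omega).
\end{equation}
In particular $f\in L^2(\PP)$.

\medskip\noindent{\bf Identification of the limit.}
Fix $\theta\in(1/2,1)$ and take $\eps$ so small that $\theta\Omega_\eps<\Omega$. By the Paley--Wiener--Schwartz theorem, the Fourier transform of the bounded function $F_\eps(\theta\x)$ is supported in $B_{\theta\Omega_\eps}$. Let $\phi$ be a real Schwartz function with $\phi(\0)=1$ and compactly supported Fourier transform. For small $\delta$, the product $F_\eps(\theta\x)\phi(\delta\x)$ is integrable and has spectrum in $B_\Omega$. Fourier inversion shows that it belongs to $\Fcal_\Omega$. Letting $\delta\to0$ gives $F_\eps(\theta\,\cdot)\in\Fcal_\Omega$.

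Monotonicity of $\rho$ implies, for every $T\ge0$,
\[
\int_{\|\x\|>T}f(\theta\x)^2\rho(\|\x\|)\,d\x\le2^p\int_{\|\x\|>T/2}f(\x)^2\rho(\|\x\|)\,d\x.
\]
Hence $f(\theta\,\cdot)\in L^2(\PP)$, and $f(\theta\,\cdot)\to f$ in $L^2(\PP)$ as $\theta\uparrow1$. Since $|\psi_\eps|\le1$ on $\RR^p$, dominated convergence gives $F_\eps(\theta\,\cdot)\to f(\theta\,\cdot)$ in $L^2(\PP)$ as $\eps\to0$. We conclude that $f\in\Fcal_\Omega$.

By \eqref{eq:fatou} and uniqueness of the projection, $f=m_\Omega$ almost everywhere, and the empirical losses converge to $L(m_\Omega)$. Since the density is positive, this determines the entire function $f$. All subsequential limits therefore agree, and with \eqref{eq:ls} we arrive at the last theorem.

\begin{theorem}\label{thm:band}
Let $\PP$ have a density between two positive multiples of $\rho(\|\x\|)$, where $\rho$ is continuous, strictly decreasing and satisfies \eqref{eq:rapid}. Let $\rho(t_n)=1/n$, and let $d_n$ be deterministic with $d_n/t_n\to\Omega\in(0,\infty)$. For every conditional distribution of $Y$ given $\X$:
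\begin{itemize}
\item[(i)] The band-limited discriminant $m_\Omega$ has an entire version, and $\sup_{B_T}|\hat f_{d_n}-m_\Omega|\to0$ in probability for every $T$.
\item[(ii)] The sample Rayleigh quotient $\hat\lambda_{d_n}$ converges in probability to $\lambda(m_\Omega)$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

This section compares population and sample discriminants in three scenarios with equally likely classes. The conclusions follow from the theorems above and involve no simulation. We write $\lambda_d$ for the largest population Rayleigh quotient over $\Pcal_d$.

\medskip\noindent{\bf Scenario 1: Equal moments.}
Let $p=1$, and let the class densities be the standard lognormal density multiplied by $1\pm\sin(2\pi\log x)$. The classes share all their moments \citep{heyde}, so $\lambda_d=0$ for every $d$. On the other hand, $m(x)=\sin(2\pi\log x)$, which gives $\lambda^*\approx4$ and a Bayes error of about $0.18$. By Theorem~\ref{thm:general}(i) and \eqref{eq:H}, the sample discriminant of degree $\lfloor\sqrt n\rfloor$ attains both values in the limit. It is computed from sample moments alone, although the population moments carry no information about the class.

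\medskip\noindent{\bf Scenario 2: No mean.}
Let the classes be multivariate Cauchy, with arbitrary centers and nonsingular scatter matrices. The population Rayleigh quotient is undefined for every nonconstant polynomial. Theorem~\ref{thm:window}(ii) applies with $a=1$, and every degree sequence with $n^{1/(p+1)}\ll d_n\ll n^{1/p}$ is consistent. For $p\ge3$ these tails are heavier than those in Theorem~\ref{thm:counter}. The failure there is thus due to the alignment of the outliers as well as their size.

\medskip\noindent{\bf Scenario 3: Weibull-type tails.}
Let the class densities be proportional to $\exp(-\|\x-\boldsymbol\mu_j\|^{1/2})$, with $\boldsymbol\mu_1\ne\boldsymbol\mu_2$. Theorem~\ref{thm:band} applies with $t_n=\log^2n$. Here $m$ is continuous but not differentiable at the centers, so $m\ne m_\Omega$. Differentiating the Fourier features at $\w=\0$ shows that every polynomial belongs to every $\Fcal_\Omega$. Consequently,
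\[
\sup_d\lambda_d\le\lambda(m_\Omega)<\lambda^*\quad\text{for all }\Omega>0.
\]
The population polynomial discriminants therefore do not converge to the Gaussian discriminant. The sample quotient tends to $\lambda(m_\Omega)$ when $d_n\sim\Omega\log^2n$, and to $\lambda^*$ when $\log^2n\ll d_n\ll n^{1/p}$.

\section{Discussion}\label{sec:disc}

The degree of a polynomial discriminant is subject to two constraints. It must be small enough to average out the noise in the labels, and large enough to absorb the outliers while still resolving the center of the data. In the worst case the two constraints meet at tails of order $t^{1-p}$. The lower constraint comes from the sample and is not visible in a population analysis at fixed degree. In the setting of Theorem~\ref{thm:band}, the resolution of the method is governed by $d/t_n$, so the degree has to grow with $n$ just to keep a given resolution.

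Several questions remain. Our results are asymptotic in fixed dimension and give no rates. When there are more features than observations, we have shown only that some minimizer fails, and have not analyzed particular selections such as the one of minimum norm. The distribution in Theorem~\ref{thm:counter} has a singular part, as data with both discrete and continuous predictors do. We do not know whether a density alone guarantees a consistent degree when $p\ge2$. For power-law tails, Theorem~\ref{thm:window}(ii) gives the order of the critical degree, but we have not identified the limit at that degree.

\end{document}
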